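# Sharp Conditions for Expected String Stability of Vehicle Platoons with a Reactive Leader under Stochastic Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which delay distributions a linear platoon can tolerate when its leader may react to the network. The radar gains are fixed, the delays are i.i.d., and each link carries one packet at a time. We treat leaders that know the past and, for bounded delays, leaders that also know the pending delay. These are the inputs covered by Lyapunov certificates. In each case one number, the gain of the uninformed follower over a random window, decides the problem unless it equals one. Below one, an explicit fourth-order decoder gives expected $\mathcal L_2$ string stability with finite spacing-error gain. Above one, no encoder and decoder can do so on the same transmission timer. Nor can any event-triggering rule with the same minimum inter-event time, provided that the follower relies on the link alone, or that the leader knows only the past and the delay has an increasing hazard rate. For link-only followers we obtain the minimal headway, and show that certificates which store the drawn delay can overestimate it by an arbitrarily large factor.

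## 1. Introduction

In a human-led platoon, a chain of automated vehicles follows a driver whose maneuvers are not known in advance. Short gaps raise the capacity of the road, but they are acceptable only if these maneuvers do not grow from one vehicle to the next. This requirement is called string stability.

Cooperative adaptive cruise control (CACC) meets it at short headways by adding a feedforward signal, received over a vehicle-to-vehicle (V2V) link, to the radar feedback. The delay of that link limits the benefit. For constant delays, admissible headways are known for particular controllers (Zhang et al., 2020; Ma et al., 2024). For bounded delays, hybrid Lyapunov functions give sufficient trade-offs between delay and transmission interval (Heemels et al., 2010; Dolk et al., 2017).

Less is known for random channels. Qin and Orosz (2017) analyze the moments of a given controller under discrete delays. Maass et al. (2024) give sufficient conditions under packet losses, and Vargas et al. (2024) give exact conditions under additive noise. Our starting point is Aguilera et al. (2026), who build on Schlotterbeck et al. (2024). They certify an event-triggered platoon through an LMI and the test $\mathbb E[\tan(\gamma_l v)]\le\cot(\gamma_l\tau_s)$, where $v$ is the delay, $\tau_s$ is the longest transmission interval, and $\gamma_l$ comes from the LMI. The test is only sufficient, and it requires $v<\pi/(2\gamma_l)$. They leave open how far the certificate can be improved and what delay-adaptive triggering can gain.

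Exact answers to such questions exist for deterministic timing. They cover $H_\infty$ control with a constant measurement delay (Nagpal and Ravi, 1997) and with irregular sampling (Mirkin, 2017), as well as limits of event-triggering without delay (Antunes and Hespanha, 2023). For random timing there are exact stability tests for a given loop (Antunes et al., 2012) and $H_\infty$ synthesis for packet drops (Seiler and Sengupta, 2005). We know of no exact synthesis result for a general delay distribution.

In this paper we give one, for i.i.d. delays and one packet in flight. A storage function satisfies its flow inequality for every input value, so it also certifies leaders that react to the network. We therefore solve the synthesis problem for reactive leaders, over all encoders and decoders, including nonlinear ones.

- Theorem 1 gives a condition that is necessary and sufficient, up to its boundary case, for timer-driven transmissions, together with a design that attains it. For causal leaders and delays with increasing hazard rate, and for link-only followers, it is also necessary under every triggering rule with the same minimum inter-event time.
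- Proposition 2 writes the condition as a Riccati test for leaders that know the pending delay. The tangent test is a scalar instance.
- Corollary 3 gives the minimal headways of link-only followers. A hard bound on the delay is unavoidable there if the certificate stores the drawn delay, and unnecessary otherwise.

The main step, Lemma 4, holds for an arbitrary controllable linear system.

*Notation:* $\|w\|_T^2:=\int_0^T|w(t)|^2dt$ and $\operatorname{He}(M):=M+M^\top$. We write $\mathbb E$ and $\mathbb P$ for expectation and probability, and $\lambda_{\max}$ for the largest eigenvalue.

## 2. Problem setting

### 2.1 CACC closed-loop platoon model

Vehicle $0$ is the leader and vehicles $1,\dots,N$ follow it. In deviations from steady cruising,
$$\ddot q_i=a_i,\qquad \tau_d\dot a_i=-a_i+u_i,\qquad h\dot u_i=-u_i+\chi_i, \tag{1}$$
where $\tau_d>0$ is the actuator lag, $h>0$ the headway, and $\chi_0$ the leader's command. With spacing error $e_i=q_{i-1}-q_i-h\dot q_i$, each follower applies
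$$\chi_i=k_pe_i+k_d\dot e_i+\hat u_{i-1}. \tag{2}$$
This is the model of Dolk et al. (2017), and that of Aguilera et al. (2026) without velocity damping, which local feedback can cancel.

The radar gains $k_p,k_d\ge0$ are fixed. The signal $\hat u_{i-1}$ is to be designed from V2V data. We call the follower *link-only* if $k_p=k_d=0$.

For one pair, write $w=\chi_{i-1}$, $z=\chi_i$, $e=e_i$, $u=u_{i-1}$ and $\hat u=\hat u_{i-1}$. Then
$$\tau_d\dddot e+\ddot e=u-z,\qquad h\dot u=-u+w. \tag{3}$$
With $x=(e,\dot e,\ddot e,u)^\top$, this reads $\dot x=Ax+Bw+E\hat u$ and $z=Kx+\hat u$, where $K=[\,k_p\ \ k_d\ \ 0\ \ 0\,]$ and
$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\-\frac{k_p}{\tau_d}&-\frac{k_d}{\tau_d}&-\frac1{\tau_d}&\frac1{\tau_d}\\0&0&0&-\frac1h\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\0\\\frac1h\end{bmatrix},\quad E=\begin{bmatrix}0\\0\\-\frac1{\tau_d}\\0\end{bmatrix}.$$
The pair $(A,B)$ is controllable, since $e$ has relative degree four from $w$.

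### 2.2 Network layer

Time-stamped packets are sent at instants $0=t_0<t_1<\cdots$, and packet $k$ arrives at $t_k+v_k$. One packet is in flight at a time, and the sender knows when the link is free.

A *triggering rule* chooses the instants from the past of the pair, subject to
$$\max\{\tau_m,v_k\}\le t_{k+1}-t_k\le\max\{\tau_s,v_k\}. \tag{4}$$
Here $\tau_m>0$ is the minimum inter-event time (MIET), and $\tau_s\in[\tau_m,\infty)$ is the maximum allowable transmission interval (MATI). The *timer of period $\tau$* is the rule $t_{k+1}-t_k=\max\{\tau,v_k\}$.

A *codec* is an encoder together with a decoder. The encoder may put any function of the past of the pair into a packet. The decoder produces a locally square-integrable $\hat u$ from the packets received so far and their arrival times. Rules and codecs may be nonlinear, time-varying and randomized.

**Assumption 1.** The delays are i.i.d. with law $\mu$, independent across links and of all random seeds. For $v\sim\mu$, the mean residual delay $\mathbb E[v-t\mid v>t]$ is bounded in $t\ge0$.

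This allows every bounded law, as well as exponential and gamma laws.

Let $\Phi(t):=\mathbb P(v>t)$. We say that $\mu$ has *increasing hazard rate* if $\Phi$ is log-concave on $\mathbb R$. Point masses and laws with log-concave densities have this property. They include all nine examples of Aguilera et al. (2026).

## 3. Hybrid systems modelling

We first turn string stability into an estimation problem. Define
$$m=C_mx:=u+(\dot e+\tau_d\ddot e)/h,\qquad \tilde e=C_ex:=e+(h+\tau_d)\dot e+h\tau_d\ddot e .$$
By (3),
$$h\dot m=w-z,\qquad \dot{\tilde e}=h(m-z). \tag{5}$$
For $\kappa\ge0$ set $F:=A+BC_m$, $L_\kappa:=C_m+\kappa C_e-K$ and $\xi:=w-m$. Then
$$\dot x=Fx+B\xi+E\hat u,\qquad \eta:=\hat u-L_\kappa x=z-m-\kappa\tilde e. \tag{6}$$
Completing squares with (5), as in full-information $H_\infty$ control (Doyle et al., 1989), gives
$$\frac{d}{dt}\Big(hm^2+\frac\kappa h\tilde e^2\Big)+z^2+\kappa^2\tilde e^2-w^2=\eta^2-\xi^2 . \tag{7}$$
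The decoder should therefore estimate $L_\kappa x$ with an error no larger in energy than $\xi$.

Our codec is the following stochastic hybrid system, with $\hat x(0)=0$ and a matrix function $\Theta$ chosen in Section 4. Packet $k$ carries $x(t_k)$, and the decoder runs
$$\begin{cases}\dot{\hat x}=F\hat x+E\hat u,\quad \hat u=L_\kappa\hat x, &\text{between arrivals},\\[2pt] \hat x^+=\hat x+\Theta(v_k)\,d_k, & t=t_k+v_k,\end{cases} \tag{8}$$
where $d_k:=x(t_k)-\hat x(t_k)$ is evaluated after the update for packet $k-1$. In practice the packet can carry $(q,\dot q,a,u)$ of the predecessor, from which the follower recovers $x(t_k)$ using its own stored state.

The error $d:=x-\hat x$ flows as $\dot d=Fd+B\xi$ and jumps as $d^+=d-\Theta(v_k)d_k$. Its output is $\eta=-L_\kappa d$.

## 4. Main Results

### 4.1 String stability notion

We classify inputs by what they know about the link.

- An *independent* input (class $\mathrm i$) is a fixed function of time.
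- A *causal* input (class $\mathrm c$) may depend on a random seed and on the past of the pair, including transmission and arrival instants.
- A *delay-aware* input (class $\mathrm d$) may also depend on the delay of the packet in flight.

Whenever class $\mathrm d$ is considered, we assume that $\mu$ has bounded support, with maximum $\bar v$. Causal inputs are the usual ones in stochastic $H_\infty$ theory (Hinrichsen and Pritchard, 1998). They include a driver who responds to the vehicles behind.

**Definition 1.** A rule and a codec are *expected $\mathcal L_2$ string stable* for a class of inputs if there is $c_e<\infty$ such that, from $x(0)=0$,
$$\mathbb E\|z\|_T^2\le\mathbb E\|w\|_T^2,\qquad \mathbb E\|e\|_T^2\le c_e^2\,\mathbb E\|w\|_T^2 \tag{9}$$
for all $T>0$ and all $w$ in the class.

For class $\mathrm i$, the first bound is the notion of Aguilera et al. (2026). The second says that the follower does keep the headway $h$. It is automatic when the radar loop is stable and the map $w\mapsto\hat u$ has finite gain.

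**Remark 1.** Suppose that the bounds (9) are proved by the method of Aguilera et al. (2026, Appendix A). That method uses a nonnegative function of a state containing the drawn delay. The function is dissipative on flows for every input value and does not increase in expectation at jumps. The argument needs only that each delay is independent of what precedes its draw, so it proves (9) for class $\mathrm d$. The necessary conditions below for class $\mathrm d$ therefore bind every such certificate, quadratic or not.

### 4.2 Sharp conditions and main theorem

Under the timer of period $\tau$, a maneuver that starts just after $t_0$ is first reported by packet $1$. That packet leaves at time $Y$ and arrives at time $\varrho$, where
$$Y:=\max\{\tau,v_0\},\qquad \varrho:=Y+v_1 .$$
For $\star\in\{\mathrm c,\mathrm d\}$ and an output matrix $L$, define
$$\gamma_\star(\tau,L)^2:=\sup_\xi\frac{\mathbb E\int_0^\varrho|Lb|^2dt}{\mathbb E\int_0^\varrho|\xi|^2dt},\qquad \dot b=Fb+B\xi,\quad b(0)=0. \tag{10}$$
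The supremum is over nonzero inputs of class $\star$ with finite expected energy. In class $\mathrm c$, $\xi(t)$ may depend on $v_0$ once $t\ge v_0$. In class $\mathrm d$, it may depend on $v_0$ throughout, and on $v_1$ once $t\ge Y$.

We write $\gamma_\star(\tau):=\gamma_\star(\tau,L_0)$. This number involves no design variable.

**Condition 1.** $\gamma_\star(\tau)<1$.

The design comes from the linear-quadratic problem
$$y^\top Py:=\max_\xi\ \mathbb E\int_0^v\big(|L_\kappa a|^2-|\xi|^2\big)dt,\qquad \dot a=Fa+B\xi,\quad a(0)=y. \tag{11}$$
In class $\mathrm c$ the input is deterministic, so (11) is a deterministic problem with weight $\Phi(t)$. In class $\mathrm d$ the input may depend on $v$. We define $\Theta(v)y:=a(v)$ along the maximizer. Thus the decoder extrapolates a stale error along its worst-case trajectory.

**Theorem 1.** *Let Assumption 1 hold, $\tau>0$, and $\star\in\{\mathrm c,\mathrm d\}$.*

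*(a) If Condition 1 holds, then for all small $\kappa>0$ the codec (8), (11) with the timer of period $\tau$ satisfies*
$$\mathbb E\|\chi_i\|_T^2+\kappa^2\,\mathbb E\|e_i\|_T^2\le\mathbb E\|\chi_{i-1}\|_T^2 \tag{12}$$
*for all $T$ and all inputs of class $\star$. For $\star=\mathrm d$, the same codec gives (12) under every triggering rule with MATI at most $\tau$. If the leader's command is of class $\star$ with respect to every link, then for every $N$*
$$\mathbb E\|\chi_N\|_T^2+\kappa^2\sum_{i=1}^N\mathbb E\|e_i\|_T^2\le\mathbb E\|\chi_0\|_T^2 .$$

*(b) If $\gamma_\star(\tau)>1$, no codec is expected $\mathcal L_2$ string stable for class $\star$ with the timer of period $\tau$.*

*(c) The conclusion of (b) holds under every triggering rule with MIET at least $\tau$ in each of two cases: $\star=\mathrm c$ and $\mu$ has increasing hazard rate; or the follower is link-only.*

*Proof.* See Appendix A. ∎

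For class $\mathrm d$, parts (a) and (b) give the sharp trade-off between the delay law and a MATI that must be valid for every rule. Part (c) shows that, in its two cases, adapting the transmissions to the signals or to past delays cannot enlarge the stable region.

That an optimal gain equals the norm of the part of the system the controller cannot yet affect is a principle of Arveson (1975). Here the window is random, the input adapts to it, and the sender may alter it.

For class $\mathrm d$, Condition 1 can be checked with two Riccati equations:
$$\begin{aligned}\dot X&=\operatorname{He}(XF)+XBB^\top X+L^\top L, & X(0)&=0,\\ \dot Q&=\operatorname{He}(FQ)+QL^\top LQ+BB^\top, & Q(0)&=0.\end{aligned}$$

**Proposition 2.** *Let $\bar\theta:=\max\{\tau,\bar v\}$. Then $\gamma_{\mathrm d}(\tau,L)<1$ if and only if $X$ and $Q$ exist on $[0,\bar\theta]$ and*
$$\lambda_{\max}\big(Q(\bar\theta)\,\mathbb E[X(v)]\big)<1. \tag{13}$$

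*Proof.* See Appendix B. ∎

**Remark 2.** Proposition 2 and Lemma 4 hold for any controllable $(F,B)$. Take $x=u$, $\xi=\dot u$, $F=E=0$, $B=1$, $L=\gamma_l$, and $\bar v\le\tau_s<\pi/(2\gamma_l)$. Then (13) becomes $\tan(\gamma_l\tau_s)\,\mathbb E[\tan(\gamma_lv)]<1$. The test of Aguilera et al. (2026) is therefore sharp, in class $\mathrm d$, for the scalar estimation problem that their LMI poses.

Their jump map sets the network error to zero on arrival, whereas a delayed sample leaves the error $u(t_k)-u(t_k+v_k)$. Lemma 4 shows that the strict test remains valid with delayed samples if each correction of the held value is multiplied by $\Theta(v_k)=1/\cos(\gamma_lv_k)$.

For link-only followers the problem is scalar. Let $h_{\mathrm i},h_{\mathrm c},h_{\mathrm d}$ be the infimal headways at which Definition 1 can be met for the three classes, over all codecs and all rules with MIET $\tau$.

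**Corollary 3.** *Let Assumption 1 hold and let the follower be link-only. For $\star\in\{\mathrm c,\mathrm d\}$,*
$$h_\star=\sup_g\frac{\mathbb E\big(\int_0^\varrho g\,dt\big)^2}{\mathbb E\int_0^\varrho g^2dt}, \tag{14}$$
*where $g$ ranges over the inputs of class $\star$ in (10). Moreover:*

*(a) $h_{\mathrm d}$ is the unique root $h>\bar v$ of*
$$\mathbb E\Big[\frac{1}{h-v}\Big]=\frac1{\max\{\tau,\bar v\}}. \tag{15}$$

*(b) $\mathbb E\varrho\le h_{\mathrm i}\le h_{\mathrm c}<\infty$. If $\mu$ has increasing hazard rate, then $h_{\mathrm c}\le4\,\mathbb E\varrho$.*

*Proof.* See Appendix B. ∎

## 5. Numerical Examples

The values below are evaluated from closed forms and involve no simulation.

### 5.1 The uniform distribution

Consider a link-only follower with $\mu=\mathcal U[0,\bar v]$ and $\tau\ge\bar v$. Equation (15) gives $h_{\mathrm d}=\bar v/(1-e^{-\bar v/\tau})$.

To find $h_{\mathrm c}$, put $\beta=\int g$ in (14). The flight of packet $1$ contributes
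$$\max_\beta\ \frac1{\bar v}\int_0^{\bar v}\big(\beta^2-h(\bar v-t)\dot\beta^2\big)dt=\frac{2J_1(\omega)}{\omega J_0(\omega)}\beta(0)^2,\qquad \omega:=2\sqrt{\bar v/h},$$
for $\omega$ below the first zero of the Bessel function $J_0$. The maximizer is a multiple of $J_0\big(2\sqrt{(\bar v-t)/h}\big)$.

The interval before the flight has the fixed length $\tau$, so by Cauchy–Schwarz this coefficient may be at most $h/\tau$. Hence $h_{\mathrm c}=4\bar v/\omega^2$, where $\omega$ is the first positive root of $\omega J_1(\omega)=2(\bar v/\tau)J_0(\omega)$.

*Table 1. Headways of a link-only follower under uniform delays, in ms.*

| $\bar v$ | $\tau$ | Lower bound $\mathbb E\varrho$ | $h_{\mathrm c}$ | $h_{\mathrm d}$ | Constant delay $\bar v$ |
|---|---|---|---|---|---|
| 55 | 200 | 227.5 | 228.7 | 228.8 | 255 |
| 180 | 200 | 290 | 300.6 | 303.3 | 380 |
| 500 | 500 | 750 | 781.8 | 791.0 | 1000 |

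In these cases $h_{\mathrm c}$ is within 5% of the best possible headway even for independent inputs.

### 5.2 Comparing different distributions

*Exponential delays.* Consider a link-only follower and an exponential law of mean one. Substituting $\beta=e^{t/2}n$ gives, for $k>0$,
$$\mathbb E\Big[\beta(v)^2-k\int_0^v\dot\beta^2\Big]=\frac k2n(0)^2-\int_0^\infty\Big(k\dot n^2+\big(\tfrac k4-1\big)n^2\Big).$$
The supremum is infinite for $k<4$. For $k\ge4$ it is $p(k)\beta(0)^2$, with $p(k)=k/2-\sqrt{k^2/4-k}$.

By (14), $h\ge h_{\mathrm c}$ therefore means that $h\ge4$ and $\mathbb E\beta(Y)^2\le k\,\mathbb E\int_0^Y\dot\beta^2$ whenever $\beta(0)=0$, where $k=h/p(h)$. By memorylessness this needs $k\ge4$. If $\tau\le2$, then $k=4$ suffices, because $p(4)=2$ and $2\beta(\tau)^2\le4\int_0^\tau\dot\beta^2$. Solving $h/p(h)=4$ and rescaling gives
$$h_{\mathrm c}=\tfrac{16}3\,\mathbb E[v]\qquad\text{whenever }\tau\le2\,\mathbb E[v].$$

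If the law is truncated at $\bar v$, Corollary 3 gives $h_{\mathrm c}\le4(\tau+2\,\mathbb E[v])$ and $h_{\mathrm d}>\bar v$. Thus $h_{\mathrm d}/h_{\mathrm c}\to\infty$ as $\bar v\to\infty$. By Remark 1, no certificate that stores the drawn delay can close this gap.

*A follower with radar.* Take the values $h=0.6$, $\tau_d=0.1$, $k_p=0.2$, $k_d=0.7$ and $\tau_s=0.2$ used by Aguilera et al. (2026). Let $\mu$ be any law on $[0,0.18]$, so that $\varrho\le0.38$.

In (10), $b$ is the state of the pair with $\hat u=0$. The map $w\mapsto z$ is then $1/(1+hs)$ followed by the unit feedback loop around $(k_p+k_ds)/(s^2(1+\tau_ds))$. On $[0,0.38]$ these two transfer functions have impulse responses of $\mathcal L_1$ norm at most $0.47$ and $0.281$. The map therefore has gain $r\le0.47\cdot0.281/0.719<0.19$.

By (5) and (7),
$$\int_0^\varrho\big(|L_0b|^2-\xi^2\big)\le\Big(r^2-1+\frac{0.38}{0.6}(1+r)^2\Big)\|w\|_\varrho^2\le-0.06\,\|w\|_\varrho^2 .$$
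Since $\|\xi\|_\varrho$ is at most a constant times $\|w\|_\varrho$, we get $\gamma_{\mathrm d}(0.2)<1$. For every such law, our codec is thus string stable under every rule with this MATI. This includes $\mathcal U[0,180\text{ ms}]$ and the point mass at 180 ms, both of which fail the tangent test.

## 6. Conclusion

For a reactive leader and i.i.d. delays with one packet in flight, expected string stabilizability on a transmission timer is decided by one gain over a random window. A fourth-order decoder attains the limit. Event-triggering cannot improve it for link-only followers, or for causal leaders and delays with increasing hazard rate.

Three questions are not settled here. They are the boundary case $\gamma_\star=1$, the value of triggering outside the cases of Theorem 1(c), and the exact limit for independent inputs under event-triggering, which Corollary 3 only brackets.

## Appendix A. Proof of Theorem 1

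We need three preliminary results. The first does not use the platoon structure.

**Lemma 4.** *Let $\dot x=Fx+B\xi+E\hat u$, $\eta=\hat u-Lx$, $x(0)=0$, be any linear system with $(F,B)$ controllable, connected through the network of Section 2.2. Let $\gamma:=\gamma_\star(\tau,L)$.*

*(a) If $\gamma<1$, the codec (8), (11), with $L$ in place of $L_\kappa$, is well defined and gives*
$$\mathbb E\|\eta\|_T^2\le\mathbb E\|\xi\|_T^2 \tag{A.1}$$
*for all $T$ and all $\xi$ of class $\star$. This holds under the timer of period $\tau$ and, for $\star=\mathrm d$, under every rule with $\tau_s\le\tau$.*

*(b) If $\gamma>1$, every codec violates (A.1) for some $T$ and some bounded $\xi$ of class $\star$, in each of these cases:*

1. *the rule is the timer of period $\tau$;*
2. *$\tau_m\ge\tau$, $\star=\mathrm c$, and $\mu$ has increasing hazard rate;*
3. *$\tau_m\ge\tau$, $\xi$ and $\eta$ are scalar, $hLF=L$, and $hLB=1$.*

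**Proof of (a).** *Step 1 (The maximizer).* Let $\mathcal H$ be the Hilbert space of inputs allowed in (11), with squared norm $\mathbb E\int_0^v|\xi|^2$. Inputs in (10) that vanish on $[0,Y)$ show that the zero-state map $\xi\mapsto La$ has norm at most $\gamma$ on $\mathcal H$.

Free responses also have finite energy. Indeed, in (10) steer $b$ to a basis vector $y_j$ at time $\tau$ and apply no input afterwards. Since $\gamma<\infty$, for almost every $Y$ the vectors $y=e^{F(Y-\tau)}y_j$ satisfy $\int_0^\infty\Phi(t)|Le^{Ft}y|^2dt<\infty$. These vectors form a basis.

The functional in (11) is therefore continuous, and its quadratic part is at most $-(1-\gamma^2)\|\xi\|^2_{\mathcal H}$. It has a unique maximizer $\xi^\circ$, which is linear in $y$. Taking $\xi=0$ shows that $P\succeq0$. If $a$ is the optimal trajectory, stationarity gives
$$\mathbb E\int_0^v\big((La)^\top Lb-\xi^{\circ\top}\xi'\big)dt=0 \tag{A.2}$$
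for every $\xi'\in\mathcal H$ with zero-state response $b$.

*Step 2 (A maneuver not yet reported).* Let $\xi'$ be an input of class $\star$ on $[0,Y)$ with finite expected energy and zero-state response $b$. Continue it after $Y$ by the maximizer for $y=b(Y)$ if $|b(Y)|\le n$, and by zero otherwise. Applying (10) and letting $n\to\infty$ yields
$$\mathbb E\Big[\int_0^Y\big(|Lb|^2-|\xi'|^2\big)dt+b(Y)^\top Pb(Y)\Big]\le0. \tag{A.3}$$

For $\star=\mathrm d$ this has a pathwise form. For all $\theta\le\bar\theta$ and all $\xi'\in\mathcal L_2[0,\theta]$,
$$\int_0^\theta\big(|Lb|^2-|\xi'|^2\big)dt+b(\theta)^\top Pb(\theta)\le0. \tag{A.4}$$
To see this, suppose that some $\xi'$ violates (A.4) with $\theta<\bar\theta$. The event $\{Y\ge\theta\}$ has positive probability. On that event apply $\xi'$ shifted to end at $Y$, and otherwise apply zero. This delay-aware input contradicts (A.3). The case $\theta=\bar\theta$ follows by continuity.

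*Step 3 (One transmission interval).* We may assume that $\xi=0$ after $T$ and that $\mathbb E\|\xi\|_T^2<\infty$. Condition on the seeds and on $v_0,\dots,v_{k-1}$, and write $\mathbb E_k$ for this expectation. Measure time from $t_k$, and put $v=v_k$ and $\theta=t_{k+1}-t_k\ge v$.

Let $(\xi^\circ,a)$ be optimal in (11) for $y=d_k$. Let $b$ be the zero-state response to $\xi':=\xi-\xi^\circ\mathbf 1_{t<v}$, which is again of class $\star$. Before the arrival we have $d=a+b$. The jump subtracts $\Theta(v)d_k=a(v)$, so $d=b$ afterwards and $d_{k+1}=b(\theta)$. Expanding the squares,
$$\begin{aligned}
&\mathbb E_k\Big[\int_0^\theta\big(|\eta|^2-|\xi|^2\big)+d_{k+1}^\top Pd_{k+1}\Big]\\
&\quad=\mathbb E_k\int_0^v\big(|La|^2-|\xi^\circ|^2\big)+2\,\mathbb E_k\int_0^v\big((La)^\top Lb-\xi^{\circ\top}\xi'\big)\\
&\qquad+\mathbb E_k\Big[\int_0^\theta\big(|Lb|^2-|\xi'|^2\big)+b(\theta)^\top Pb(\theta)\Big].
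\end{aligned}$$
The first term equals $d_k^\top Pd_k$. The second vanishes by (A.2), because $\xi'$ restricted to $\{t<v\}$ lies in $\mathcal H$. In class $\mathrm c$ this uses that a causal input does not depend on $v$ before the arrival. The third is nonpositive, by (A.3) for the timer and by (A.4) for the other rules.

Since $d_0=0$, $P\succeq0$ and $t_k\to\infty$, taking expectations and summing over $k$ gives (A.1).

**Proof of (b).** By truncation in time and amplitude, $\gamma>1$ gives a bounded input $\xi$ in (10) and a time $T$ such that
$$\delta:=\mathbb E\int_0^{\min\{\varrho,T\}}\big(|Lb|^2-|\xi|^2\big)dt>0 .$$
We adapt this input so that it vanishes after a stopping time $\sigma\le T+\tau_s$, no later than the arrival of packet $1$, and so that
$$\mathbb E\int_0^\sigma\big(|Lb|^2-|\xi|^2\big)dt=\delta\quad\text{whatever the rule does.} \tag{A.5}$$

*Case 1.* Take $\sigma=\min\{\varrho,T\}$.

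*Case 2.* After $Y$, the input is a function of $v_0$ and time only. Let $\Delta=t_1-Y\ge0$ be the wait that the rule produces if this input is not interrupted. It does not depend on $v_1$.

Put $\psi(s):=\Phi(s)/\Phi(s-\Delta)$ for $s\ge0$, with $\psi=0$ where $\Phi=0$. By log-concavity, $\psi$ is nonincreasing. It is known at time $Y+s$, because $\psi(s)=\Phi(s)$ as long as packet $1$ has not left.

Draw an independent $U$, uniform on $[0,1]$. Let $\sigma$ be the earliest of $T$, the arrival of packet $1$, and the first time $Y+s$ with $\psi(s)\le U$. Given $v_0$ and the seed of the design, for almost every $s\ge0$ with $Y+s<T$,
$$\mathbb P(\sigma>Y+s)=\psi(s)\,\Phi(s-\Delta)=\Phi(s).$$
Thus $\sigma$ has the conditional law of $\min\{\varrho,T\}$, which proves (A.5).

*Case 3.* Here $\beta:=Lb$ obeys $h\dot\beta=\beta+\xi$. Insert a pause on $[Y,t_1)$ during which $\xi=-\beta$. In the pause, $\beta$ is constant and the integrand of (A.5) is zero. Resume the original input at $t_1$, and stop when the time outside the pause reaches $\min\{\varrho,T\}$. The integral is unchanged for every $(v_0,v_1)$.

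It remains to account for the decoder. Packet $0$ contains nothing about the input. Until packet $1$ arrives, $\hat u$ therefore equals a signal $\hat u^0$ determined by $v_0$ and the seed of the design. Let $\eta^0$ be the output produced by $\hat u^0$ alone.

Apply the input $\lambda\xi$ with $\lambda>0$. On $[0,\sigma)$ we have $\eta=\eta^0-\lambda Lb$, and $|Lb|\le C$ with $C$ independent of $\lambda$. By (A.5),
$$\lambda^{-2}\,\mathbb E\int_0^\sigma\big(|\eta|^2-|\lambda\xi|^2\big)\ge\delta-\mathbb E\int_0^{T+\tau_s}\min\{C^2,\,2C|\eta^0|/\lambda\}.$$
By dominated convergence, the right side is positive for large $\lambda$. Since the input vanishes after $\sigma$, (A.1) fails on $[0,T+\tau_s]$. ∎

Let $M$ bound the conditional mean of $\varrho-t$ on $\{t<\varrho\}$, given what an input of class $\star$ knows at time $t$. A finite $M$ exists by Assumption 1 in class $\mathrm c$, and by bounded support in class $\mathrm d$. The next bound is the classical argument for Hardy's inequality.

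**Lemma 5.** *If $g$ is of class $\star$ and $G(t)=\int_0^tg$, then for all $T\le\infty$, with $\varrho_T:=\min\{\varrho,T\}$,*
$$\mathbb E\int_0^{\varrho_T}G^2\le4M^2\,\mathbb E\int_0^{\varrho_T}g^2,\qquad \mathbb E\,G(\varrho_T)^2\le4M\,\mathbb E\int_0^{\varrho_T}g^2.$$

**Proof.** For finite $T$ we have $\int_0^{\varrho_T}G^2=2\int_0^{\varrho_T}(\varrho_T-t)\,Gg\,dt$. Conditioning at time $t$ bounds its mean by $2M\,\mathbb E\int_0^{\varrho_T}|Gg|$, and Cauchy–Schwarz gives the first bound. The second follows from $G(\varrho_T)^2=2\int_0^{\varrho_T}Gg$. Finally let $T\to\infty$. ∎

The last lemma shows that the storage $hm^2$ in (7) is forced on every design.

**Lemma 6.** *Let a design satisfy (9) for a class of inputs. Apply an input up to a bounded stopping time $\sigma$ for which $\int_0^\sigma(w^2+z^2)$ is bounded by a constant. Then apply $w(t)=c\,\exp(-\varepsilon(t-\sigma))$, with $c$ bounded and known at time $\sigma$. If these inputs belong to the class, then as $\varepsilon\downarrow0$,*
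$$\mathbb E\Big[\int_0^\sigma(z^2-w^2)+2hc\,m(\sigma)-hc^2+\int_\sigma^\infty(z-w)^2\Big]\le O(\varepsilon).$$

**Proof.** Write $\ell[f]:=\int_0^\infty\exp(-\varepsilon t)f(\sigma+t)\,dt$, so that $\ell[w]=c/(2\varepsilon)$. By (3), the state $x(\sigma)$ is bounded. By (9), $z\in\mathcal L_2$ almost surely, so $x$ grows at most polynomially. Transforming (3) gives
$$\begin{aligned}\ell[u]&=\ell[w]-hc/2+hu(\sigma)+O(\varepsilon),\\ \ell[z]&=\ell[u]+\dot e(\sigma)+\tau_d\ddot e(\sigma)-\varepsilon^2(1+\tau_d\varepsilon)\,\ell[e]+O(\varepsilon).\end{aligned}$$
The input has expected energy $O(1/\varepsilon)$. The spacing bound in (9) and Cauchy–Schwarz then give $\mathbb E|\ell[e]|=O(1/\varepsilon)$. Hence $\ell[z]-\ell[w]=hm(\sigma)-hc/2$, up to an error with mean absolute value $O(\varepsilon)$. Insert this into
$$\int_\sigma^\infty(z^2-w^2)=\int_\sigma^\infty(z-w)^2+2c\,(\ell[z]-\ell[w]),$$
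and use the first bound in (9) with $T\to\infty$. ∎

We now prove the theorem.

*Step 1 (Choice of $\kappa$).* The matrices satisfy $C_eF=hL_0$ and $C_eB=0$. In (10) we therefore have $C_eb(t)=h\int_0^tL_0b$. Since $L_\kappa=L_0+\kappa C_e$, Lemma 5 gives
$$\gamma_\star(\tau,L_\kappa)\le(1+2\kappa hM)\,\gamma_\star(\tau).$$
Under Condition 1, this is less than one for small $\kappa>0$.

*Step 2 (Sufficiency).* If $w$ is of class $\star$, so is $\xi=w-m$. Let $\sigma_n$ be the earlier of $T$ and the time at which $\int_0^t\xi^2$ reaches $n$. Lemma 4(a), applied to $\xi$ switched off at $\sigma_n$, gives $\mathbb E\int_0^{\sigma_n}(\eta^2-\xi^2)\le0$.

Integrating (7) and letting $n\to\infty$ gives $\mathbb E\|z\|_T^2+\kappa^2\mathbb E\|\tilde e\|_T^2\le\mathbb E\|w\|_T^2$. The filter from $\tilde e$ to $e$ is $1/((1+hs)(1+\tau_ds))$, which has gain one, so (12) follows.

In a platoon, regard the delay sequences of all other links as part of the seed. Then $\chi_{i-1}$ is of class $\star$ for link $i$, and (12) can be summed over $i$. This proves (a).

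*Step 3 (Necessity).* Let a design satisfy (9) for class $\star$, and let $\xi$ be bounded and of that class. Apply $w=\xi+m$ until $\sigma_n$, now the earlier of $T$ and the time at which $\int_0^t(w^2+z^2)$ reaches $n$. Lemma 6 with $c=m(\sigma_n)$ and $\varepsilon\downarrow0$ gives
$$\mathbb E\Big[\int_0^{\sigma_n}(z^2-w^2)+hm(\sigma_n)^2\Big]\le0 .$$
By (7) with $\kappa=0$, the left side equals $\mathbb E\int_0^{\sigma_n}(\eta^2-\xi^2)$. Letting $n\to\infty$ yields (A.1) with $L=L_0$.

If $\gamma_\star(\tau)>1$, this contradicts Lemma 4(b). Case 1 gives part (b), and Case 2 gives the first case of part (c). For a link-only follower, $L_0=C_m$ satisfies $hC_mF=C_m$ and $hC_mB=1$, so Case 3 gives the second. ∎

## Appendix B. Proofs of Proposition 2 and Corollary 3

**Proof of Proposition 2.** We use the finite-horizon bounded real lemma (Green and Limebeer, 1995, Section 3.7). It states that the zero-state map $\xi\mapsto Lb$ has norm less than one on $[0,\theta]$ if and only if $X$ exists there. In that case, the maximum of $\int_0^\theta(|Lb|^2-|\xi|^2)$ from $b(0)=y$ is $y^\top X(\theta)y$.

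Applying this to the adjoint system gives a second fact. For $W\succeq0$, the zero-state map
$$\xi\mapsto\big(Lb,\ W^{1/2}b(\theta)\big) \tag{B.1}$$
has norm less than one if and only if $Q$ exists on $[0,\theta]$ and $\lambda_{\max}(Q(\theta)W)<1$.

Suppose that the test holds. By continuity it also holds for $L'=(1+\epsilon)L$ with some $\epsilon>0$. Let $X'$ be the corresponding solution. Since $b(Y)$ is independent of $v_1$, the mean of $\int_Y^\varrho(|L'b|^2-|\xi|^2)$ is at most that of $b(Y)^\top\mathbb E[X'(v)]\,b(Y)$. The bound on (B.1) passes from the horizon $\bar\theta$ to $Y\le\bar\theta$ by prefixing the input with zeros. Hence $\gamma_{\mathrm d}(\tau,L')\le1$, and so $\gamma_{\mathrm d}(\tau,L)<1$.

Conversely, suppose that $\gamma_{\mathrm d}(\tau,L')<1$ for such an $L'$. The matrices (11) for $L'$ and $L$ satisfy $P'\succeq(1+\epsilon)^2P$. By (A.4) for $L'$, the map (B.1) with $W=P$ and $\theta=\bar\theta$ has norm at most $1/(1+\epsilon)$. Thus $X$ and $Q$ exist on $[0,\bar\theta]$. Maximizing (11) separately for each $v$ gives $P=\mathbb E[X(v)]$, and (13) follows. ∎

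**Proof of Corollary 3.** Let $H$ be the supremum in (14). Lemma 5 gives $H\le4M$. With $\beta=L_0b$ and $g=\dot\beta$ we have $\xi=hg-\beta$, so
$$\int_0^{\varrho_T}(\xi^2-\beta^2)=h^2\int_0^{\varrho_T}g^2-h\,\beta(\varrho_T)^2 .$$
If $h>H$, Lemma 5 bounds the mean of this quantity below by $\frac{h(h-H)}{4M^2}\mathbb E\int_0^{\varrho_T}\beta^2$. Hence $\gamma_\star(\tau)<1$.

If $h<H$, some $g$ makes the mean negative for a finite $T$. Switching $\xi$ off at $T$ shows that $\gamma_\star(\tau)>1$. Theorem 1(a) and (c) now give (14).

(a) Given $v_1<h$, the maximum of $\beta(\varrho)^2-h\int_Y^\varrho g^2$ is $\beta(Y)^2h/(h-v_1)$. It is infinite if $v_1>h$. Also $\beta(Y)^2\le Y\int_0^Yg^2$, with equality for constant $g$, and a delay-aware input can concentrate on values of $Y$ near $\bar\theta$.

For $h>\bar v$ it follows that $h\ge H$ if and only if $\bar\theta\,\mathbb E[1/(h-v)]\le1$. The left side decreases continuously to zero, and it exceeds one as $h\downarrow\bar v$. This gives (15).

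(b) Let a design satisfy (9) for class $\mathrm i$. Packet $1$ arrives no earlier than $\varrho$, so $z=\hat u^0$ on $[0,\varrho)$. Lemma 6 with $\sigma=0$ and a constant $c>0$ gives
$$\mathbb E\int_0^\varrho\big(\hat u^0/c-\exp(-\varepsilon t)\big)^2dt\le h+O(\varepsilon).$$
Let $\varepsilon\downarrow0$ and then $c\to\infty$. Fatou's lemma yields $\mathbb E\varrho\le h$.

The bound $h_{\mathrm i}\le h_{\mathrm c}$ holds because independent inputs are causal, and $h_{\mathrm c}\le4M<\infty$. If $\mu$ has increasing hazard rate, the residual of a pending delay is stochastically smaller than a fresh delay. We may then take $M=\mathbb E\varrho$. ∎
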